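# A Short Proof of Weak Convergence of a Safeguarded Inertial Iteration for the Split Common Fixed-Point Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dang and Gao (2013) proved the weak convergence of an inertial algorithm for the split common fixed-point problem for quasi-nonexpansive operators in Hilbert spaces. Their theorem assumes solvability, demiclosedness, the usual bounds on the step size and relaxation parameters, and the safeguard $0\le\theta_k\le\theta<1$, $\theta_k\|x^k-x^{k-1}\|^2\le 1/k^2$ on the inertial parameters. We give a short, self-contained proof under the same assumptions. One induction shows that, for each solution $z$, the sequence $\|x^k-z\|^2+M/k$ is nonincreasing for some constant $M$, and that its decrements control both fixed-point residuals. The proof needs neither the Alvarez–Attouch lemma nor any infinite series.

## 1. Introduction

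The convex feasibility problem asks for a point that lies in each of finitely many convex sets. It is a standard model in approximation theory and image reconstruction [1]. Censor and Elfving [2] introduced a version in which two constraints are imposed in different spaces. Given a bounded linear operator $A:H_1\to H_2$ between Hilbert spaces and closed convex sets $C\subset H_1$ and $Q\subset H_2$, this split feasibility problem asks for a point $x$ with

$$x\in C,\qquad Ax\in Q. \tag{1}$$

Byrne's CQ algorithm [3] treats (1) through the metric projections $P_C$ and $P_Q$:

$$x^{k+1}=P_C\left(x^k+\gamma A^*(P_Q-I)Ax^k\right). \tag{2}$$

In the split common fixed-point problem (SCFP) of Censor and Segal [4], $C$ and $Q$ are the fixed-point sets of two operators. Moudafi [5] analyzed a relaxed analogue of (2) for quasi-nonexpansive operators. Dang and Gao [6, Theorem 6] proved that weak convergence persists when each step starts from an extrapolated point $y^k=x^k+\theta_k(x^k-x^{k-1})$, provided that $\theta_k$ obeys the safeguard (9) below.

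The difficulty is that extrapolation can increase the squared distance $\varphi_k=\|x^k-z\|^2$ to a solution $z$. The usual remedy, due to Alvarez and Attouch [7], starts from

$$\varphi_{k+1}-\varphi_k\le\theta_k(\varphi_k-\varphi_{k-1})+2\theta_k\|x^k-x^{k-1}\|^2. \tag{3}$$

One passes to the positive parts of the increments, proves that their series converges, and subtracts its partial sums from $\varphi_k$ to obtain a monotone sequence. One then returns to a sharper form of (3) to show that the residuals vanish. The proof in [6] follows this route and imports the lemma on real sequences from Maingé [8]. Positive parts are summed in the same way in the later analyses [9, Theorem 1] and [10, Example 2.5] and, under different parameter conditions, in [11, Theorem 4].

The purpose of this note is to prove the theorem of Dang and Gao, with its hypotheses unchanged, without those steps. We show by induction that the $k$th extrapolation increases the squared distance to $z$ by at most $M/k-M/(k+1)$. As a result, the explicit quantity

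$$\|x^k-z\|^2+\frac{M}{k} \tag{4}$$

drops at each step by at least a fixed multiple of the squared residuals. Boundedness, convergence of the distances, and vanishing of the residuals all follow from this one inequality.

The contribution is the use of (4), which we have not found in earlier treatments. The other ingredients are known, and we prove them here so that no work is left to a citation. Lemma 2 is the descent estimate of Moudafi [5], stated so that it covers both operators; see also Cegielski [12]. The expansion of $\|y^k-z\|^2$ is standard in inertial methods [6, 7, 11], and the last paragraph of the proof is Opial's argument [13]. Adding a vanishing correction to restore monotonicity is the idea behind quasi-Fejér sequences [14], and rescaling a recursion by powers of $k$ is a classical device (compare [15]).

Section 2 contains the definitions and the descent estimate. Section 3 states the algorithm and proves the theorem.

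## 2. Preliminaries

All Hilbert spaces are real; for complex spaces, replace each inner product by its real part. We write $I$ for the identity, $\mathrm{Fix}(S)$ for the fixed-point set of a mapping $S$, and $\rightharpoonup$ for weak convergence. A weak cluster point of a sequence is the weak limit of a subsequence. Every bounded sequence has a weak cluster point, and it converges weakly if it has only one. Bounded linear operators preserve weak convergence.

A mapping $S:H\to H$ with a fixed point is *quasi-nonexpansive* if

$$\|Sx-q\|\le\|x-q\|\qquad\text{for all }x\in H,\ q\in\mathrm{Fix}(S). \tag{5}$$

**Definition 1.** The mapping $S-I$ is *demiclosed at* $0$ if $w^j\rightharpoonup w$ and $(S-I)w^j\to0$ together imply $Sw=w$.

**Lemma 2** (compare [5, 12]). *Let $B:H\to H'$ be bounded and linear, let $S:H'\to H'$ be quasi-nonexpansive, and let $Bz\in\mathrm{Fix}(S)$. For $y\in H$ and $t\ge0$, put $e=(S-I)By$. Then*

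$$\|y+tB^*e-z\|^2\le\|y-z\|^2-t\left(1-t\|B\|^2\right)\|e\|^2. \tag{6}$$

*Proof.* By (5), $\|B(y-z)+e\|\le\|B(y-z)\|$, that is, $2\langle B(y-z),e\rangle\le-\|e\|^2$. The left side of (6) equals $\|y-z\|^2+2t\langle B(y-z),e\rangle+t^2\|B^*e\|^2$, and $\|B^*e\|\le\|B\|\,\|e\|$. □

## 3. The Inertial Algorithm and Its Weak Convergence

Let $A:H_1\to H_2$ be bounded and linear, and let $\lambda=\|A\|^2$, which is the spectral radius of $A^*A$. Given $U:H_1\to H_1$ and $T:H_2\to H_2$, the SCFP asks for a point of

$$\Gamma=\{z\in\mathrm{Fix}(U):Az\in\mathrm{Fix}(T)\}. \tag{7}$$

### 3.1. The Inertial Algorithm

The following is Algorithm 4 of [6]. We allow two arbitrary starting points, which covers every convention for the first step, and we read $1/0$ as $+\infty$.

**Algorithm 3.**

*Initialization:* Choose $x^0,x^1\in H_1$, $\eta\in(0,1)$, and $\gamma\in(0,1/(\lambda\eta))$.

*Iterative step:* For $k\ge1$, choose $\theta_k\in[0,1)$ and $\alpha_k\in(0,1)$, and compute

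$$\begin{aligned}
y^k&=x^k+\theta_k(x^k-x^{k-1}),\\
u^k&=y^k+\gamma\eta A^*(T-I)Ay^k,\\
x^{k+1}&=u^k+\alpha_k(U-I)u^k.
\end{aligned} \tag{8}$$

### 3.2. Weak Convergence of the Inertial Algorithm

**Theorem 4** (Dang and Gao [6, Theorem 6]). *Suppose that $U$ and $T$ are quasi-nonexpansive, that $U-I$ and $T-I$ are demiclosed at $0$, and that $\Gamma\ne\emptyset$. Let $\{x^k\}$ be generated by Algorithm 3. Suppose that there are $\delta>0$ and $\theta\in[0,1)$ such that, for all $k\ge1$, $\alpha_k\in(\delta,1-\delta)$ and*

$$0\le\theta_k\le\min\left\{\theta,\ \frac{1}{k^2\|x^k-x^{k-1}\|^2}\right\}. \tag{9}$$

*Then $\{x^k\}$ converges weakly to a point of $\Gamma$.*

*Proof.* Fix $z\in\Gamma$. Put $\varphi_k=\|x^k-z\|^2$, let $g_k=\|y^k-z\|^2-\varphi_k$ be the change caused by extrapolation, and set

$$r_k=\gamma\eta(1-\lambda\gamma\eta)\|(T-I)Ay^k\|^2+\delta^2\|(U-I)u^k\|^2.$$

Both coefficients in $r_k$ are positive. Apply Lemma 2 at $y^k$ with $(B,S,t)=(A,T,\gamma\eta)$, and at $u^k$ with $(B,S,t)=(I,U,\alpha_k)$. Since $\alpha_k(1-\alpha_k)\ge\delta^2$, this gives

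$$\varphi_{k+1}+r_k\le\varphi_k+g_k\qquad(k\ge1). \tag{10}$$

In particular, $\varphi_k-\varphi_{k-1}\le g_{k-1}$ for $k\ge2$. Expanding the squares and using (9), we obtain

$$g_k=\theta_k(\varphi_k-\varphi_{k-1})+\theta_k(1+\theta_k)\|x^k-x^{k-1}\|^2\le\theta_kg_{k-1}+\frac{2}{k^2}. \tag{11}$$

Hence $b_k=k(k+1)g_k$ satisfies

$$b_k\le\theta_k\,\frac{k+1}{k-1}\,b_{k-1}+3\qquad(k\ge2).$$

Fix $\rho\in(\theta,1)$. The coefficient of $b_{k-1}$ lies in $[0,\rho]$ for all $k$ beyond some $K\ge1$. Let $M=\max\{b_1,\dots,b_K,\,3/(1-\rho)\}$. Since $M>0$ and $\rho M+3\le M$, induction gives $b_k\le M$ for every $k$. Thus $g_k\le M/k-M/(k+1)$, and (10) yields

$$\varphi_{k+1}+\frac{M}{k+1}+r_k\le\varphi_k+\frac{M}{k}\qquad(k\ge1). \tag{12}$$

The nonnegative sequence $\varphi_k+M/k$ is therefore nonincreasing, so it converges and $r_k\to0$. In particular, $\lim_k\|x^k-z\|$ exists for every $z\in\Gamma$, and $\{x^k\}$ is bounded.

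Let $x^{k_j}\rightharpoonup p$. By (9), $\|y^k-x^k\|\le1/k$. Since $r_k\to0$, we have $(T-I)Ay^k\to0$ and $(U-I)u^k\to0$, and then $u^k-y^k\to0$ by (8). Hence $Ay^{k_j}\rightharpoonup Ap$ and $u^{k_j}\rightharpoonup p$. Demiclosedness gives $TAp=Ap$ and $Up=p$, so $p\in\Gamma$.

If $p$ and $q$ are weak cluster points, then both lie in $\Gamma$, so

$$2\langle x^k,p-q\rangle=\|x^k-q\|^2-\|x^k-p\|^2+\|p\|^2-\|q\|^2$$

converges. Taking the limit along the two subsequences gives $\langle p,p-q\rangle=\langle q,p-q\rangle$, that is, $p=q$. Therefore $x^k\rightharpoonup p\in\Gamma$. □

**Remark 5.** Dang and Gao observe in [6, Remark 7] that (9) can be weakened to

$$0\le\theta_k\le\theta<1,\qquad\sum_{k\ge1}d_k<\infty,\quad\text{where }d_k=\theta_k\|x^k-x^{k-1}\|^2. \tag{13}$$

To cover this case, only the correction $M/k$ has to change. Inequality (11) now reads $g_k\le\theta_kg_{k-1}+2d_k$. Define $\varepsilon_1=|g_1|$ and $\varepsilon_k=\theta\varepsilon_{k-1}+2d_k$ for $k\ge2$. Then $g_k\le\varepsilon_k$ by induction, and

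$$(1-\theta)\sum_{k=1}^n\varepsilon_k\le\varepsilon_1+2\sum_{k\ge2}d_k\qquad(n\ge1).$$

So $t_k=\sum_{j\ge k}\varepsilon_j$ is finite and tends to $0$, and (10) gives $\varphi_{k+1}+t_{k+1}+r_k\le\varphi_k+t_k$ in place of (12). Since $\|y^k-x^k\|^2\le d_k\to0$, the rest of the proof is unchanged. This extension does use series, and its summation is essentially that of [7].

**Remark 6.** Theorem 4 cannot be proved by treating the inertial term as an error with summable norms, because (9) does not imply $\sum_k\|y^k-x^k\|<\infty$. Take $H_1=H_2=\mathbb R$, $A=T=I$, $U=-I$, and $\alpha_k=3/4$, so that $\Gamma=\{0\}$ and $x^{k+1}=-y^k/2$. Then (8) is satisfied by

$$x^k=\frac{(-1)^k}{2k+2},\qquad y^k=\frac{(-1)^k}{k+2},\qquad\theta_k=\frac{k^2}{(k+2)(2k+1)}.$$

Condition (9) holds with $\theta=1/2$, because $|x^k-x^{k-1}|\le1/k$. Nevertheless, $|y^k-x^k|\sim1/(2k)$. Here $g_k\sim3/(4k^2)$, so the order of the bound $g_k\le M/(k(k+1))$ cannot be improved.

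In summary, under the hypotheses of Theorem 4, inertia is accounted for by adding $M/k$ to the squared distance to a solution. After this correction, the classical argument for the iteration without inertia completes the proof.
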